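\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ds}{\delta_{\mathrm S}}
\newcommand{\kin}{\kappa_{\mathrm{in},*}}
\newcommand{\tail}{\bar\sigma_{\mathrm{tail}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Xin}{\calX_{\mathrm{in}}}
\newcommand{\Xout}{\calX_{\mathrm{out}}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\Sin}{\bSigma_{\mathrm{in},*}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
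\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\hP}{\hat{\bm{P}}}
\newcommand{\hQ}{\hat{\bm{Q}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}

\title{A Short Proof of the Recovery Guarantee for the\\
Subspace-Constrained Tyler's Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lerman and Zhang proved that the subspace-constrained Tyler's estimator (STE), when well initialized, converges linearly to a subspace hidden among outliers. We give a short, self-contained proof of their theorem, with the same constants in the conclusion and a weaker condition on the initialization. The main step shows that, up to a factor close to one, an STE iterate dominates the weighted inlier scatter in the Loewner order. This follows from the Cauchy--Schwarz inequality and reduces the analysis to a scalar recursion. The same recursion turns the known asymptotic convergence factor into a bound valid at every iteration.
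\end{abstract}

\section{Introduction}

In robust subspace recovery, one is given points in $\R^D$, some of which lie on an unknown $d$-dimensional linear subspace $L_*$, and the task is to find $L_*$; see~\cite{LM18} for a survey. Tyler's M-estimator (TME)~\cite{Tyler87} can be applied to this task: it repeatedly reweights the points and forms their scatter matrix. The subspace-constrained Tyler's estimator (STE) of Yu, Zhang and Lerman~\cite{YZL24} follows each reweighting with a spectral step, which flattens and shrinks the $D-d$ smallest eigenvalues. The main theorem of Lerman and Zhang~\cite[Theorem~3.1]{LZ24} gives an explicit set of initializations from which STE converges linearly to $L_*$. We derive this theorem from two short lemmas, one for each step of the algorithm.

\subsection{Previous Relevant Work}

With $n_1$ points on $L_*$ and $n_0$ points off it, the difficulty of the problem is governed by the dimension-scaled signal-to-noise ratio
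\[
\ds=\frac{n_1/d}{n_0/(D-d)}.
\]
Hardt and Moitra~\cite{HM13} gave efficient algorithms for $\ds>1$ and data in general position, and showed that the problem is Small Set Expansion hard below this threshold. Zhang~\cite{Zhang16} proved that TME recovers $L_*$ for $\ds>1$, also under general position assumptions. Lerman and Zhang~\cite{LZ26} weakened these assumptions and included the case $\ds=1$, where the rate of convergence was then determined by Holmes~\cite{Holmes}.

The guarantee for STE reaches below the threshold, to all $\ds>\gamma$, where $\gamma\in(0,1)$ is the shrinkage parameter. An early version was announced in~\cite{YZL24}, and the only proof we know is that of~\cite[Section~4.1]{LZ24}. It treats each iterate as an additive perturbation of the weighted inlier scatter and draws on nine auxiliary lemmas. One part of it estimates the blocks of the iterate in order to bound a Schur complement from below. A second part bounds the smallest eigenvalue in terms of these blocks, so that the first part can be repeated.

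\subsection{Contributions}

We replace the additive comparison by a multiplicative one. Lemma~\ref{lem:spectral} shows that the new iterate dominates the weighted inlier scatter divided by $1+\eta$, for an explicit small $\eta$, and that the same factor $1+\eta$ controls the iterate on $L_*^\perp$. One iteration then replaces $\eta$ by a number
\[
\eta'\leq\frac{\gamma}{\ds}(1+\eta)^3\eta,
\]
and the theorem follows by induction. No block of a later iterate is inverted, and no separate conditioning argument is needed. A Schur complement occurs only because the hypothesis on the initialization is phrased in terms of one.

The argument also gives somewhat more than the original theorem. Our initialization condition (Theorem~\ref{thm:main}) omits one of the two terms in the condition of~\cite{LZ24}, and it is linear rather than quadratic in the condition number of the inliers. The convergence factor $\gamma/\ds$, obtained asymptotically in~\cite[Corollary~3.3]{LZ24}, holds from the first iteration at the cost of a constant below $1.08$ (Corollary~\ref{cor:rate}).

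Several ingredients are borrowed, although we prove all of them here. The three quantities we follow correspond to those tracked in~\cite{LZ24}. Lemma~\ref{lem:weights} is essentially~\cite[Lemma~4.2]{LZ24}, and its inlier estimate goes back to the monotonicity argument of~\cite{Tyler87}. Our upper bound on $L_*^\perp$ is a version of~\cite[Lemma~4.9(b)]{LZ24}. The angle estimate in Lemma~\ref{lem:spectral}(b), which also appears as~\cite[Lemma~4.5]{LZ24}, is a case of Seelmann's semidefinite version~\cite{Seelmann19} of the Davis--Kahan $\sin2\Theta$ theorem~\cite{DK70}; we use the reflection argument of those two papers.

\subsection{Inlier--Outlier Model and Notation}

Let $1\leq d<D$, and let $\calX$ be a finite multiset of nonzero vectors in $\R^D$. The inliers $\Xin=\calX\cap L_*$ and the outliers $\Xout=\calX\setminus L_*$ have sizes $n_1>0$ and $n_0>0$. The columns of $\bU\in\R^{D\times d}$ form an orthonormal basis of $L_*$, so that $\bP=\bU\bU^\top$ and $\bQ=\bI-\bP$ project onto $L_*$ and $L_*^\perp$.

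We write $\|\cdot\|$ for the Euclidean and spectral norms and $\preceq$ for the Loewner order. The eigenvalues of a symmetric matrix $\bX$ are $\sigma_1(\bX)\geq\sigma_2(\bX)\geq\cdots$. If $\bX$ is $D\times D$, then $\tail(\bX)$ is the mean of its $D-d$ smallest eigenvalues, and its \emph{leading subspace} is spanned by eigenvectors for the $d$ largest. This subspace is unique when $\sigma_d(\bX)>\sigma_{d+1}(\bX)$. For a $d$-dimensional subspace $L$, the largest principal angle $\angle(L,L_*)\in[0,\pi/2]$ is the angle whose sine is the maximal distance from a unit vector of $L_*$ to $L$.

\subsection{Structure of the Paper}

Section~\ref{sec:algorithm} recalls the algorithm, Section~\ref{sec:theory} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:conclusion} concludes.

\section{Brief Review of the STE Algorithm}\label{sec:algorithm}

Fix $0<\gamma<1$. For $\bZ\succeq0$, let $\hP$ be the orthogonal projector onto its leading subspace, let $\hQ=\bI-\hP$, and define the spectral step by
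\begin{equation}\label{eq:F}
F(\bZ)=\bZ\hP+\gamma\,\tail(\bZ)\,\hQ .
\end{equation}
Starting from a positive definite $\bSigma^{(0)}$, STE computes
\begin{equation}\label{eq:ste}
\bZ^{(k)}=\frac{D-d}{n_0}\sum_{\bx\in\calX}\frac{\bx\bx^\top}{\bx^\top(\bSigma^{(k-1)})^{-1}\bx},
\qquad
\bSigma^{(k)}=F(\bZ^{(k)}),\qquad k\geq1 .
\end{equation}
Its $k$th estimate $L^{(k)}$ is the leading subspace of $\bSigma^{(k)}$. The factor $(D-d)/n_0$ is only a convenience for the analysis. Both steps are positively homogeneous, so omitting this factor or normalizing the trace, as in~\cite{LZ24,YZL24}, gives the same subspaces $L^{(k)}$.

\section{Statement and Discussion of the Recovery Theory}\label{sec:theory}

\subsection{The Key Quantities}

The following quantities are those of~\cite{LZ24}.

\medskip\noindent
\textbf{The initialization ratios $\kappa_1$ and $\kappa_2$:} Let $\bSigma^{(0)}_{ij}$, $i,j\in\{1,2\}$, be the blocks of $\bSigma^{(0)}$ in orthonormal coordinates adapted to $L_*\oplus L_*^\perp$. Set
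\[
\bG=\bSigma^{(0)}_{11}-\bSigma^{(0)}_{12}\bigl(\bSigma^{(0)}_{22}\bigr)^{-1}\bSigma^{(0)}_{21},
\qquad
\kappa_1=\frac{\sigma_d(\bG)}{\|\bSigma^{(0)}_{22}\|},
\qquad
\kappa_2=\frac{\|\bSigma^{(0)}_{22}\|}{\sigma_D(\bSigma^{(0)})}.
\]

\noindent
\textbf{The inlier condition number $\kin$:} An \emph{inlier TME} is a positive definite $d\times d$ matrix $\Sin$ such that
\begin{equation}\label{eq:tme}
\Sin=\frac{d}{n_1}\sum_{\bx\in\Xin}s(\bx)\,\bU^\top\bx\bx^\top\bU,
\qquad\text{where}\quad
s(\bx)=\frac{1}{\bx^\top\bU\Sin^{-1}\bU^\top\bx}.
\end{equation}
Given such a matrix, set $\kin=\sigma_1(\Sin)/\sigma_d(\Sin)$.

\medskip\noindent
\textbf{The alignment statistics $\calA$ and $\calR$:} With $\bM=\sum_{\bx\in\Xout}\bx\bx^\top/\|\bQ\bx\|^2$, set
\[
\calA=\frac{D-d}{n_0}\,\|\bM\|,
\qquad
\calR=\frac{\|\bM\|}{\tail\bigl(\sum_{\bx\in\calX}\bx\bx^\top/\|\bx\|^2\bigr)}.
\]

\subsection{Guarantees for the Noiseless Case}

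As in~\cite{LZ24}, all results below assume that $0<\gamma<\min\{1,\ds\}$, that $\bSigma^{(0)}$ is positive definite, that an inlier TME exists, and that $\calA$ and $\calR$ are finite. The theorem to be proved is the following.

\begin{theorem}[{Lerman and Zhang~\cite[Theorem~3.1]{LZ24}}]\label{thm:LZ}
Let $C_{\mathrm b}=(30\ds-2\gamma)/(\ds-\gamma)$ and $C_0=2\ds/(\ds+\gamma)$. If
\begin{equation}\label{eq:LZ}
\kappa_1\geq C_{\mathrm b}\,\frac{\kin\calA}{\ds}
\left(\frac{\calA}{\ds-\gamma}+\frac{\kappa_2\calR}{\gamma}(1+\kin)\right),
\end{equation}
then for all $k\geq1$ the angle $\theta_k=\angle(L^{(k)},L_*)$ satisfies
\begin{equation}\label{eq:rate}
\theta_k<\frac{\pi}{4}
\qquad\text{and}\qquad
\sin\theta_k\leq\sin2\theta_k\leq\frac{\calA\,\kin}{\ds\,\kappa_1}\,C_0^{-(k-1)}.
\end{equation}
\end{theorem}

We prove it in the following stronger form.

\begin{theorem}\label{thm:main}
Let $1<\rho<\ds/\gamma$. If
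\begin{equation}\label{eq:basin}
\kappa_1\geq\frac{3\,\kin\,\kappa_2\,\calA\,\calR}{\gamma\,(\ds-\rho\gamma)},
\end{equation}
then for all $k\geq1$ the matrix $\bSigma^{(k)}$ is positive definite, its leading subspace is unique, and \eqref{eq:rate} holds with $\rho$ in place of $C_0$.
\end{theorem}

To deduce Theorem~\ref{thm:LZ}, discard the first term in the parentheses in \eqref{eq:LZ}, and use $C_{\mathrm b}\geq28\ds/(\ds-\gamma)$ and $\kin\geq1$. This leaves
\begin{equation}\label{eq:56}
\kappa_1\geq\frac{56\,\kin\,\kappa_2\,\calA\,\calR}{\gamma\,(\ds-\gamma)}.
\end{equation}
Since $C_0>1$ and $\ds-C_0\gamma=\ds(\ds-\gamma)/(\ds+\gamma)\geq(\ds-\gamma)/2$, Theorem~\ref{thm:main} applies with $\rho=C_0$.

\begin{corollary}[Convergence factor]\label{cor:rate}
If \eqref{eq:LZ} holds, then for all $k\geq1$,
\[
\sin2\theta_k\leq e^{1/14}\,\frac{\calA\,\kin}{\ds\,\kappa_1}\Bigl(\frac{\gamma}{\ds}\Bigr)^{k-1}.
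\]
\end{corollary}

\section{Proofs of the Main Results}\label{sec:proof}

We use two textbook facts about symmetric matrices~\cite[Chapter~III]{Bhatia97}. Weyl's monotonicity principle states that $\bX\preceq\bY$ implies $\sigma_i(\bX)\leq\sigma_i(\bY)$ for all $i$. Ky Fan's minimum principle gives $(D-d)\,\tail(\bX)\leq\tr(\bQ\bX\bQ)$, since $\bQ$ is an orthogonal projector of rank $D-d$.

\subsection{Notation and Definitions}

Equation \eqref{eq:tme} is homogeneous, so we may assume that $\sigma_d(\Sin)=1$. Then $\bS=\bU\Sin\bU^\top$ satisfies $\bP\preceq\bS\preceq\kin\bP$. We call a triple $(a,b,m)$ of positive numbers a \emph{certificate} for a symmetric matrix $\bSigma$ if
\begin{equation}\label{eq:certificate}
\bSigma\succeq a\bS,\qquad \bQ\bSigma\bQ\preceq b\,\bQ,\qquad \bSigma\succeq m\bI .
\end{equation}
In this case $\bSigma$ is positive definite and $m\leq b$. The \emph{parameters} of the certificate are
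\begin{equation}\label{eq:parameters}
\varepsilon=\frac{\calA\,b}{\ds\,a}
\qquad\text{and}\qquad
\eta=\frac{\calR}{\gamma}\cdot\frac{b}{m}\cdot\varepsilon .
\end{equation}
The first will bound the next angle, and the second will bound the loss in the next spectral step.

With the weights $w(\bx)=1/(\bx^\top\bSigma^{-1}\bx)$, one STE iteration maps $\bSigma$ to $F(\bZ)$, where
\begin{equation}\label{eq:AB}
\bZ=\bA+\bB,\qquad
\bA=\frac{D-d}{n_0}\sum_{\bx\in\Xin}w(\bx)\,\bx\bx^\top,\qquad
\bB=\frac{D-d}{n_0}\sum_{\bx\in\Xout}w(\bx)\,\bx\bx^\top .
\end{equation}

\subsection{Auxiliary Lemmas}

\begin{lemma}[Reweighting step]\label{lem:weights}
If $(a,b,m)$ is a certificate for $\bSigma$, then the matrices in \eqref{eq:AB} satisfy
\[
\bA\succeq\ds a\,\bS,\qquad
0\preceq\bB\preceq\calA b\,\bI,\qquad
\calA m/\calR\leq\tail(\bZ)\leq b .
\]
\end{lemma}

\begin{proof}
Conjugating by $\bSigma^{-1/2}$ shows that $w(\bx)$ is the largest number $w$ with $w\,\bx\bx^\top\preceq\bSigma$. Each inequality in \eqref{eq:certificate} therefore gives a bound on the weights.

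For an inlier $\bx=\bU\bU^\top\bx$, the same observation applied to $\Sin$ and $\bU^\top\bx$ gives $s(\bx)\bx\bx^\top\preceq\bS\preceq\bSigma/a$. Hence $w(\bx)\geq a\,s(\bx)$, and \eqref{eq:tme} yields $\bA\succeq\frac{D-d}{n_0}\cdot\frac{n_1}{d}\,a\bS=\ds a\bS$.

For an outlier, $w(\bx)\bQ\bx\bx^\top\bQ\preceq\bQ\bSigma\bQ\preceq b\bQ$, so $w(\bx)\|\bQ\bx\|^2\leq b$. Hence $\bB\preceq\frac{D-d}{n_0}\,b\bM\preceq\calA b\bI$, and Ky Fan's principle gives
\[
\tail(\bZ)\leq\frac{\tr(\bQ\bZ\bQ)}{D-d}=\frac{1}{n_0}\sum_{\bx\in\Xout}w(\bx)\|\bQ\bx\|^2\leq b .
\]

Finally, $w(\bx)\geq m/\|\bx\|^2$ for every $\bx\in\calX$. By Weyl's principle and the definition of $\calR$, this gives $\tail(\bZ)\geq\frac{D-d}{n_0}\,m\|\bM\|/\calR=\calA m/\calR$.
\end{proof}

The second lemma is a statement about matrices and does not involve the data.

\begin{lemma}[Spectral step]\label{lem:spectral}
Let $\alpha,\beta>0$. Let $\bA\succeq\alpha\bP$ have range $L_*$, let $0\preceq\bB\preceq\beta\bI$, and put $\bZ=\bA+\bB$ and $t=\gamma\,\tail(\bZ)$. Suppose that $\beta^2/\alpha\leq\eta t$ for some $0<\eta\leq1/2$. Then $\bSigma'=F(\bZ)$ has a unique leading subspace $\hat L$, and the following hold:
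\begin{enumerate}[(a)]
\item $\bSigma'\succeq\bA/(1+\eta)$, \ $\bQ\bSigma'\bQ\preceq(1+\eta)t\,\bQ$, \ and \ $\bSigma'\succeq t\bI$.
\item The angle $\theta=\angle(\hat L,L_*)$ satisfies $\theta<\pi/4$ and $\sin2\theta\leq\beta/\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\bA\preceq\bZ\preceq\bA+\beta\bI$, Weyl's principle gives $\sigma_d(\bZ)\geq\alpha$ and $t\leq\sigma_{d+1}(\bZ)\leq\beta$. The hypothesis then gives $\beta/\alpha\leq\eta\leq1/2$. Thus $\bZ$ and $\bSigma'$ have the same unique leading subspace $\hat L$, and $\bSigma'\succeq t\bI$. As in \eqref{eq:F}, write $\bSigma'=\bH+t\hQ$ with $\bH=\bZ\hP$.

If $0\preceq\bX,\bY\preceq\beta\bI$, then $-\beta\bI\preceq\bX-\bY\preceq\beta\bI$. Applied to $\bH-\bA=\bB-\bZ\hQ$, this gives
\begin{equation}\label{eq:close}
\|\bH-\bA\|\leq\beta .
\end{equation}

(a) The nonzero eigenvalues of $\bH$ and $\bA$ are at least $\alpha$, so $\alpha\bH\preceq\bH^2$ and $\alpha\bA\preceq\bA^2$. Since $\bA\bQ=0$ and $\bH\hQ=0$, it follows from \eqref{eq:close} that each matrix is small on the kernel of the other:
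\begin{equation}\label{eq:kernels}
\bQ\bH\bQ\preceq\frac{\bQ(\bH-\bA)^2\bQ}{\alpha}\preceq\eta t\,\bQ,
\qquad
\hQ\bA\hQ\preceq\frac{\hQ(\bH-\bA)^2\hQ}{\alpha}\preceq\eta t\,\hQ .
\end{equation}
The first bound gives $\bQ\bSigma'\bQ\preceq(1+\eta)t\,\bQ$. For any $\bv\in\R^D$, the second bound and $\bA\preceq\bZ$ give
\[
\|\bA^{1/2}\bv\|
\leq\|\bA^{1/2}\hP\bv\|+\|\bA^{1/2}\hQ\bv\|
\leq\|\bZ^{1/2}\hP\bv\|+\sqrt{\eta}\cdot\sqrt{t}\,\|\hQ\bv\| .
\]
By the Cauchy--Schwarz inequality,
\[
\bv^\top\bA\bv\leq(1+\eta)\bigl(\bv^\top\bH\bv+t\|\hQ\bv\|^2\bigr)=(1+\eta)\,\bv^\top\bSigma'\bv .
\]

(b) Let $\bu$ maximize $\|\hQ\bu\|$ among the unit vectors of $L_*$. Then $\bu$ is an eigenvector of $\bP\hQ\bP$ with eigenvalue $\sin^2\theta$. Write $\bu=\bA\by$ with $\|\by\|\leq1/\alpha$. By \eqref{eq:close},
\[
\sin\theta=\|\hQ\bu\|=\|\hQ(\bA-\bH)\by\|\leq\beta/\alpha\leq1/2,
\]
so $\theta<\pi/4$. The reflection $\bK=\bI-2\hQ$ satisfies $\bP\bK\bu=(\cos2\theta)\bu$, and hence $\|\bQ\bK\bu\|=\sin2\theta$. It commutes with $\bZ$, so $\bK\bA-\bA\bK=(\bB-\bK\bB\bK)\bK$. Using $\bQ\bA=0$ and $0\preceq\bB,\,\bK\bB\bK\preceq\beta\bI$, we obtain
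\[
\sin2\theta=\|\bQ(\bK\bA-\bA\bK)\by\|\leq\|\bB-\bK\bB\bK\|/\alpha\leq\beta/\alpha .\qedhere
\]
\end{proof}

\subsection{Reduction of the Theorem}

Theorem~\ref{thm:main} reduces to the following description of one iteration, proved in Section~\ref{sec:step}.

\begin{proposition}\label{prop:step}
Suppose that $\bSigma$ has a certificate with parameters $\varepsilon$ and $\eta\leq1/2$. Then the next STE iterate $\bSigma'$ has a certificate whose parameters satisfy
\begin{equation}\label{eq:recursion}
\varepsilon'\leq\frac{\gamma}{\ds}(1+\eta)^2\,\varepsilon,
\qquad
\eta'\leq\frac{\gamma}{\ds}(1+\eta)^3\,\eta .
\end{equation}
Moreover, the leading subspace of $\bSigma'$ is unique, and its angle $\theta$ with $L_*$ satisfies $\theta<\pi/4$ and $\sin2\theta\leq\varepsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $b_0=\|\bSigma^{(0)}_{22}\|$. Completing the square shows that the minimum of $\bv^\top\bSigma^{(0)}\bv$ over all $\bv$ with $\bU^\top\bv=\by$ equals $\by^\top\bG\by$. Hence $\bSigma^{(0)}\succeq\sigma_d(\bG)\bP\succeq(\kappa_1b_0/\kin)\bS$, and $(\kappa_1b_0/\kin,\ b_0,\ b_0/\kappa_2)$ is a certificate for $\bSigma^{(0)}$. Its parameters are
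\begin{equation}\label{eq:initial}
\varepsilon_0=\frac{\calA\,\kin}{\ds\,\kappa_1},
\qquad
\eta_0=\frac{\kin\,\kappa_2\,\calA\,\calR}{\gamma\,\ds\,\kappa_1}.
\end{equation}
Condition \eqref{eq:basin} says exactly that $3\eta_0\leq1-\rho\gamma/\ds$. So whenever $\eta\leq\eta_0$, we have $\eta<1/2$ and $(1+\eta)^{-3}\geq1-3\eta\geq\rho\gamma/\ds$, and \eqref{eq:recursion} gives $\varepsilon'\leq\varepsilon/\rho$ and $\eta'\leq\eta/\rho$. By induction, every $\bSigma^{(k)}$ has a certificate with parameters
\begin{equation}\label{eq:decay}
\varepsilon_k\leq\varepsilon_0\,\rho^{-k},\qquad \eta_k\leq\eta_0\,\rho^{-k}.
\end{equation}
For $k\geq1$, the last part of Proposition~\ref{prop:step} shows that $L^{(k)}$ is unique, that $\theta_k<\pi/4$, and that $\sin\theta_k\leq\sin2\theta_k\leq\varepsilon_{k-1}\leq\varepsilon_0\rho^{-(k-1)}$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:step} and Corollary~\ref{cor:rate}}\label{sec:step}

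\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $(a,b,m)$ be the certificate, take $\bA$, $\bB$, $\bZ$ from \eqref{eq:AB}, and put $\alpha=\ds a$, $\beta=\calA b$ and $t=\gamma\,\tail(\bZ)$. Lemma~\ref{lem:weights} gives $\bA\succeq\alpha\bS\succeq\alpha\bP$, $0\preceq\bB\preceq\beta\bI$, and $0<\gamma\calA m/\calR\leq t\leq\gamma b$. As the inliers lie in $L_*$, the range of $\bA$ is $L_*$. By \eqref{eq:parameters},
\[
\frac{\beta}{\alpha}=\varepsilon
\qquad\text{and}\qquad
\frac{\beta^2}{\alpha}=\varepsilon\calA b=\eta\,\frac{\gamma\calA m}{\calR}\leq\eta t .
\]
Thus Lemma~\ref{lem:spectral} applies. It gives the claims about the leading subspace and shows that
\[
(a',b',m')=\Bigl(\frac{\ds a}{1+\eta},\ (1+\eta)t,\ t\Bigr)
\]
is a certificate for $\bSigma'$. Using $t\leq\gamma b$, and then $\calR\varepsilon/\gamma=\eta m/b\leq\eta$, we find
\[
\varepsilon'=\frac{\calA\,(1+\eta)^2\,t}{\ds^2\,a}\leq\frac{\gamma}{\ds}(1+\eta)^2\varepsilon,
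\qquad
\eta'=\frac{\calR}{\gamma}(1+\eta)\,\varepsilon'\leq\frac{\gamma}{\ds}(1+\eta)^3\eta .\qedhere
\]
\end{proof}

This completes the proofs of Theorems~\ref{thm:LZ} and~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
By \eqref{eq:56} and \eqref{eq:initial}, $\eta_0\leq(\ds-\gamma)/(56\ds)=(1-C_0^{-1})/28$. Hence \eqref{eq:decay} with $\rho=C_0$ gives $\sum_{j\geq0}\eta_j\leq1/28$. Iterating the first inequality in \eqref{eq:recursion} yields
\[
\sin2\theta_k\leq\varepsilon_{k-1}
\leq\varepsilon_0\Bigl(\frac{\gamma}{\ds}\Bigr)^{k-1}\prod_{j\geq0}(1+\eta_j)^2
\leq e^{1/14}\,\varepsilon_0\Bigl(\frac{\gamma}{\ds}\Bigr)^{k-1}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The recovery theorem for STE follows from propagating the three inequalities in \eqref{eq:certificate}. Up to a factor $1+\eta$, one iteration multiplies the lower bound along $L_*$ by $\ds$ and the upper bound on $L_*^\perp$ by at most $\gamma$. When $\ds>\gamma$ and $\eta$ starts small, $\eta$ decays geometrically and the accumulated loss stays bounded.

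We have treated only noiseless data. The further results of~\cite{LZ24} on noisy inliers and on initialization by TME are not reproved here. For noisy inliers the matrix $\bA$ no longer has range $L_*$, and it would be interesting to find a version of Lemma~\ref{lem:spectral} that shortens that analysis as well.

\end{document}
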